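\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Nna}{N_{\mathrm{non}}}
\newcommand{\Nad}{N_{\mathrm{ad}}}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{Proof of #1:}} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Learning Ising Models from Minipatches:\\ Random Sampling Loses a Factor of the Dimension,\\ and Adaptive Sampling Recovers It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minipatch methods learn a graphical model on $M$ nodes from observations that each reveal only $m$ nodes. For well-conditioned Gaussian models, it is enough to see every pair of nodes $O(\log M)$ times, which takes $O((M/m)^2\log M)$ random observations. Pairwise correlations are also sufficient statistics for the Ising model, so one might expect the same rate there. We prove that it fails by essentially a factor of $M$. For Ising models whose degrees and edge strengths are bounded by suitable absolute constants, and for every $2\le m\le\sqrt M$, graph selection from non-adaptive minipatches has sample complexity $M^{3-o(1)}/m^2$. The lower bound holds for every non-adaptive design and every estimator, and uniform sampling attains it. We then prove that adaptive sampling removes the loss: its sample complexity is $\Theta((M/m)^2\log M)$ for all $2\le m\le M$ and at every fixed temperature. Once $m$ exceeds a constant, this rate is attained in a constant number of rounds and in $O(M^2\log M)$ time. Finally, we show that the entrywise accuracy to which correlations must be known in order to determine a bounded-degree Ising graph is $M^{-1/2}$, up to logarithmic factors.
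\end{abstract}

\begin{IEEEkeywords}
Graphical model selection, Ising model, minipatch learning, adaptive sampling, missing data, minimax lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{sing} models describe conditional dependence among binary variables, such as the spikes of neurons or the states of sensors. In large systems one often works with only a few variables at a time. The instrument may record a small part of the system in each session, or the analyst may cut the data into small pieces to save time and memory. Yao, Wang and Allen \cite{ywa} call such pieces minipatches and use ensembles of random minipatches to select Gaussian graphical models. Among the directions they leave open are the extension to Ising models and the design of adaptive sampling schemes. We show that these two questions are tied together. Tiny minipatches learn Ising graphs at the Gaussian rate, but in the worst case they do so only if they are chosen adaptively.

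To fix notation, an Ising model on $[M]=\{1,\dots,M\}$ is a distribution
\begin{equation}\label{eq:ising}
P_\theta(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big),\qquad x\in\{\pm1\}^M .
\end{equation}
Its edge set is $E(\theta)=\{ij:\theta_{ij}\ne0\}$ and its correlations are $\mu_{ij}(\theta)=\E_\theta X_iX_j$. The task is to recover $E(\theta)$ exactly.

\subsection{Related Works}

With complete observations, bounded degrees and bounded edge strengths, $\Theta(\log M)$ samples are necessary and sufficient \cite{bms,sw}, and efficient algorithms attain this rate at every fixed temperature \cite{bresler,vmlc,km}. These algorithms use the joint law of a node and its whole neighborhood, which a small random minipatch almost never contains.

For well-conditioned sparse Gaussian models this causes no difficulty, because the covariance matrix only needs to be known to constant entrywise accuracy \cite{clime}. Its entries can be estimated separately, which gives the rate $(M/m)^2\log M$; see \cite{kx} for missing data and \cite{dasarathy} for measurements of limited size. Adaptive choice of the observed nodes is studied for Gaussian graphs in \cite{dsbp}, and adaptive minipatches are used for feature selection in \cite{ya,lz}.

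The closest results for Ising models are upper bounds. Hamilton, Koehler and Moitra \cite{hkm} treat queries of bounded size and random erasures. Goel, Kane and Klivans \cite{gkk} learn from samples in which each entry is kept with probability $\alpha$. Their bound is exponential in $1/\alpha$, and they ask for a better dependence. Jayakumar et al.\ \cite{jsvlm} show that moments of a constant order $D$, which depends on the edge strengths, suffice at constant accuracy. For random minipatches with $m\ge D$ this gives $O((M/m)^D\log M)$ observations. Recovering the couplings from correlations alone is computationally hard \cite{montanari,bgs}, but this says nothing about the number of observations. To our knowledge, no published result rules out the Gaussian rate for random minipatches, and none attains it for adaptive ones.

{\bf Contributions:} We determine the non-adaptive sample complexity up to a factor $M^{o(1)}$ for all $m\le\sqrt M$ (Theorem~\ref{thm:non}), and the adaptive sample complexity up to constants for all $m$ (Theorem~\ref{thm:ad}). For $m\le\sqrt M$ the two differ by a factor $M^{1-o(1)}$. We also determine, up to logarithms, how close the correlations of two bounded-degree models with different graphs can be (Theorem~\ref{thm:corr}). The main new ingredient is a family of models in which many tiny changes of the couplings combine to conceal one strong edge.

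Several tools come from earlier work. Algorithm~\ref{alg:greedy} schedules a variant of Bresler's greedy method \cite{bresler} on minipatches. Bounds similar to Lemma~\ref{lem:curv} appear in \cite{sw,dddk}. Our construction uses von Neumann's multiplexing of noisy gates \cite{vn} and the known representation of higher-order interactions by auxiliary spins (see \cite{bkm}). Comparing two priors with matching low-order moments is a standard method for lower bounds (see \cite{cl}).

\section{Minipatch Learning of Ising Graphs}

\subsection{Review: Minipatch Sampling}

A minipatch consists of a few rows and $m$ columns of a data matrix. We count rows. At each step $t=1,\dots,N$, the learner chooses $F_t\subseteq[M]$ with $|F_t|\le m$ and sees the coordinates $F_t$ of a fresh sample $X^{(t)}$. A minipatch with $n$ rows uses the same set $n$ times. If a row is read more than once, $F_t$ is the set of all its entries that are ever read.

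A design is \emph{non-adaptive} if $(F_1,\dots,F_N)$ is chosen, possibly at random, without looking at the data. Uniform sampling of the columns, as in \cite{ywa}, is the main example. A design is \emph{adaptive} if $F_t$ may depend on the earlier observations. In both cases the estimator is arbitrary, so our lower bounds cover every base learner and every way of combining the minipatches.

\subsection{Adaptive Minipatch Algorithms}

For distinct $i,j\notin S$, define the score
\[
G_i(j\mid S)=\E\,\big|\Cov(X_i,X_j\mid X_S)\big|.
\]
Algorithm~\ref{alg:greedy} keeps each node together with its candidate neighbors and treats this block as one unit. It then only has to cover all pairs of blocks, which costs a constant factor more than covering all pairs of nodes. The constants $\tau$, $\ell$ and $c_0$ used below are given in the Supplementary Materials, and $C$ is a large constant.

\begin{algorithm}[!ht]
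\caption{Adaptive Minipatches ($m\ge2\ell$)}\label{alg:greedy}
\begin{algorithmic}
\STATE {\bf Initialize:} $S_i=\emptyset$ for all $i\in[M]$.
\FOR{$\ell$ rounds}
\STATE 1) Divide the blocks $\{i\}\cup S_i$ into as few groups as possible, each with at most $m/(2\ell)$ blocks.
\STATE 2) For every two groups, observe the union of their nodes on $C\log M$ fresh rows.
\STATE 3) For each $i$, find $j\notin\{i\}\cup S_i$ with the largest empirical score $\hat G_i(j\mid S_i)$. Add it to $S_i$ if this score exceeds $2\tau$.
\ENDFOR
\STATE {\bf Output:} $\{ij: j\in S_i,\ \hat G_i(j\mid S_i\setminus\{j\})>2\tau\}$, using the data of the last round.
\end{algorithmic}
\end{algorithm}

When $m<2\ell$, a minipatch may be too small to hold a neighborhood. Algorithm~\ref{alg:pairs} handles this case using only pairs. It measures all correlations roughly, and measures $O(M)$ adaptively chosen correlations precisely.

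\begin{algorithm}[!ht]
\caption{Adaptive Minipatches of Size Two}\label{alg:pairs}
\begin{algorithmic}
\STATE {\bf Initialize:} Estimate every correlation to accuracy $\epsilon_0=c_0\lambda/6$. Set $A=\emptyset$.
\FOR{$\lceil\log_2(dM)\rceil$ rounds}
\STATE 1) Choose a model $\theta'$ in the class $\I_M$ defined below that agrees with all estimates to their stated accuracy.
\STATE 2) Add $E(\theta')$ to $A$, and abort if $|A|>2dM$.
\STATE 3) Estimate the correlations of the newly added pairs to accuracy $\epsilon_1=\epsilon_0/\sqrt{dM}$.
\ENDFOR
\STATE {\bf Output:} $E(\theta')$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

Fix an integer $d\ge1$ and numbers $0<\lambda\le\beta$.

\begin{assumption}\label{a1}
The samples $X^{(t)}$ are independent draws from \eqref{eq:ising}.
\end{assumption}
\begin{assumption}\label{a2}
Every node has at most $d$ neighbors.
\end{assumption}
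\begin{assumption}\label{a3}
Every edge satisfies $\lambda\le|\theta_{ij}|\le\beta$.
\end{assumption}

We assume neither decay of correlations nor any bound on the effect of unsampled nodes. Let $\I_M$ be the class of models satisfying Assumptions~\ref{a2} and~\ref{a3}. Let $\Nna(M,m)$ be the least $N$ for which some non-adaptive design and some estimator recover $E(\theta)$ with probability at least $3/4$ for every $\theta\in\I_M$. Define $\Nad(M,m)$ in the same way for adaptive designs. In the theorems, $c$ and $C$ are positive constants that depend only on $d,\lambda,\beta$.

\begin{theorem}\label{thm:non}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $2\le m\le M$.

(a) Uniformly random minipatches give
\[
\Nna(M,m)\le C\,(M/m)^2\,M\log M .
\]

(b) There are absolute constants $d_0,\lambda_0,\beta_0>0$ with the following property. Suppose that $d\ge d_0$, $\lambda\le\lambda_0$ and $\beta\ge\beta_0$, and put $R=\min\{M,(M/m)^2\}$. For every $\varepsilon>0$, if $R$ is large enough in terms of $\varepsilon$, then
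\[
\Nna(M,m)\ge (M/m)^2\,R^{1-\varepsilon}.
\]
In particular, uniformly over $2\le m\le\sqrt M$,
\[
\Nna(M,m)=M^{3-o(1)}/m^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:ad}
Let Assumptions~\ref{a1}--\ref{a3} hold. For all large $M$ and all $2\le m\le M$,
\[
c\,(M/m)^2\log M\le\Nad(M,m)\le C\,(M/m)^2\log M .
\]
For $m\ge2\ell$, Algorithm~\ref{alg:greedy} attains the upper bound in $\ell=O(1)$ rounds and $O(M^2\log M)$ time. For $m<2\ell$, Algorithm~\ref{alg:pairs} attains it.
\end{theorem}

\begin{theorem}\label{thm:corr}
Let $d,\lambda,\beta$ be as in Theorem~\ref{thm:non}(b). Let $\Delta_M$ be the minimum of $\|\mu(\theta)-\mu(\theta')\|_\infty$ over $\theta,\theta'\in\I_M$ with $E(\theta)\ne E(\theta')$. For all large $M$,
\[
\frac{c}{\sqrt M}\le\Delta_M\le\frac{C\log^4M}{\sqrt M}.
\]
\end{theorem}

The proofs are in the Supplementary Materials. The case $m=2$ shows what the results mean. The empirical correlations of $O(\log M)$ complete samples determine the graph, since they are sufficient statistics. If instead each correlation is measured on its own samples, then $M^{1-o(1)}$ samples per pair are needed. The individual estimates are equally accurate in the two experiments when the sample sizes agree. What makes the first experiment succeed is the dependence between their errors. If the learner may choose which pairs to measure again, an average of $O(\log M)$ samples per pair suffices once more.

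Theorem~\ref{thm:corr} also shows that decoders which match correlations in the maximum norm, an approach taken in \cite{sw} for unknown couplings, cannot rely on a dimension-free separation over the whole class.

Here is the idea behind the lower bound. Each sample carries a random label $J$, which takes $B\approx R$ values, and $k$ signs $s_1,\dots,s_k$. A $k\times B$ table of signs $\sigma$ is stored in the couplings through its Fourier transform, so that each coupling moves by only about $B^{-1/2}$. Together, these small changes bias $s_i$ towards $\sigma_{iJ}$ by a constant amount. All columns of the table have the same product $\zeta$, so $s_1\cdots s_k$ is biased towards $\zeta$. One strong edge is present exactly when $\zeta=1$, and we tune the bias to cancel its effect on the correlations. The learner must therefore find $\zeta$ from the table. This takes about $B^2$ observations that contain two nearby nodes, and only a fraction of about $B(m/M)^2$ of the observations do.

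The proof uses only that any $j$ given spins are observed together with probability at most $(m/M)^j$. Theorem~\ref{thm:non}(b) therefore also holds in the erasure model of \cite{gkk}, with $\alpha=m/M$. It shows that $\alpha^{-4+o(1)}$ samples are necessary there when $\alpha\to0$ and $M\ge\alpha^{-2}$.

\subsection{Practical Considerations}

The results suggest a simple rule for binary data: spend part of the budget on finding candidate neighbors, and from then on sample each node together with its candidates. Within a round of Algorithm~\ref{alg:greedy} the minipatches can be processed in parallel, and each has only $O(\log M)$ rows.

These are worst-case statements, and we have not optimized the constants. The degree $d_0$ is large and $\ell$ is exponential in $d\beta$. Random minipatches may do well on smaller classes, such as trees. The estimator in Theorem~\ref{thm:non}(a) and Algorithm~\ref{alg:pairs} search over $\I_M$, and we do not claim that they are efficient.

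\section{Discussion}

For Ising models, seeing every pair of nodes a logarithmic number of times does not determine the graph. Non-adaptive minipatches of size at most $\sqrt M$ must see a typical pair $M^{1-o(1)}$ times. Adaptive minipatches of any size need only as many observations, up to a constant, as are needed to learn a graph of disjoint edges.

We have not determined the non-adaptive rate for $m>\sqrt M$. There the lower bound is $(M/m)^{4-o(1)}$ as $M/m\to\infty$, and the upper bounds are those of Theorem~\ref{thm:non}(a) and \cite{jsvlm}. It would be interesting to know whether the exponent four is correct for every bounded degree. We also do not know the least degree at which the loss appears, or whether it appears for ferromagnets.

\newpage
\onecolumn
\begin{center}{\bf\LARGE Supplementary Materials}\end{center}
\setcounter{section}{0}
\renewcommand\thesection{\Alph{section}}

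Section A proves Theorem~\ref{thm:non}(a) and Theorem~\ref{thm:ad}. Section B constructs the hard models. Section C uses them to prove Theorem~\ref{thm:non}(b) and Theorem~\ref{thm:corr}.

\section{Theoretical Analysis of the Sampling Schemes}

Put $p_*=1/(1+e^{4d\beta})$. In a model with degrees at most $2d$ and couplings at most $\beta$ in absolute value, each spin takes each value with probability at least $p_*$, given any set of other spins. Its conditional variance is therefore at least $2p_*$.

\begin{lemma}\label{lem:curv}
Let $c_0=4p_*^{2d+1}/(2d+1)$. For all $\theta,\theta'\in\I_M$,
\[
\langle\theta-\theta',\mu(\theta)-\mu(\theta')\rangle\ge c_0\|\theta-\theta'\|_2^2 .
\]
Consequently, if $E(\theta)\neq E(\theta')$, then $\|\mu(\theta)-\mu(\theta')\|_\infty\ge c_0\lambda/\sqrt{dM}$.
\end{lemma}

\pf{Lemma~\ref{lem:curv}}
Let $\Delta=\theta-\theta'$ and $\Delta_i=(\Delta_{ij})_j$. The inner product equals $\int_0^1\Var_{\theta'+t\Delta}(\sum_{i<j}\Delta_{ij}X_iX_j)\,dt$. The union of the two graphs has degrees at most $2d$, so it can be colored with $2d+1$ colors. Hence it has an independent set $I$ with $\sum_{i\in I}\|\Delta_i\|_2^2\ge2\|\Delta\|_2^2/(2d+1)$. The spins in $I$ are independent given the other spins, so each variance is at least $2p_*\sum_{i\in I}\E\langle\Delta_i,X\rangle^2$. Every configuration of the neighbors of $i$ has probability at least $p_*^{2d}$, so $\E\langle\Delta_i,X\rangle^2\ge p_*^{2d}\|\Delta_i\|_2^2$. This proves the first claim. The second follows by Cauchy--Schwarz, because $\Delta$ has at most $dM$ nonzero entries and $\|\Delta\|_2\ge\lambda$.
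\done

\pf{Theorem~\ref{thm:non}(a)}
A uniformly random set of size $m$ contains a given pair with probability at least $m^2/(2M^2)$. By the Chernoff and Hoeffding inequalities, $C(M/m)^2M\log M$ observations estimate all correlations to accuracy $\epsilon_1=c_0\lambda/(6\sqrt{dM})$ with probability at least $3/4$. Output the graph of any model in $\I_M$ that agrees with the estimates to this accuracy. The true model qualifies, and by Lemma~\ref{lem:curv} every model that qualifies has the true graph.
\done

For Algorithm~\ref{alg:greedy}, set $\tau=p_*\lambda^2/(2d\beta\cosh^2(d\beta))$ and $\ell=\lceil\tau^{-2}\rceil$. The next lemma is a version of the main structural fact in \cite{bresler}.

\begin{lemma}\label{lem:greedy}
Let $\theta\in\I_M$ and $i\notin S$. If $S$ contains all neighbors of $i$, then all scores $G_i(j\mid S)$ vanish. Otherwise some neighbor $j\notin S$ has $G_i(j\mid S)\ge4\tau$. Adding any $j$ to $S$ lowers $\E\Var(X_i\mid X_S)$ by at least $G_i(j\mid S)^2$.
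\end{lemma}

\pf{Lemma~\ref{lem:greedy}}
The first claim is the Markov property. For the second, let $U=\sum_{j\notin S\cup\{i\}}\theta_{ij}X_j$. The mean of $X_i$ given all other spins is $\tanh(U+\sum_{j\in S}\theta_{ij}X_j)$, and $\tanh$ has slope at least $\cosh^{-2}(d\beta)$ on $[-d\beta,d\beta]$. Thus
\[
\Cov(X_i,U\mid X_S)\ge\frac{\Var(U\mid X_S)}{\cosh^2(d\beta)}\ge\frac{2p_*\lambda^2}{\cosh^2(d\beta)}=4\tau d\beta .
\]
The second inequality follows by conditioning on all spins except one neighbor outside $S$. Expanding $U$ and taking expectations proves the second claim. Finally, the decrease in the expected variance equals $\E[\Cov(X_i,X_j\mid X_S)^2/\Var(X_j\mid X_S)]\ge G_i(j\mid S)^2$.
\done

\pf{Theorem~\ref{thm:ad}}
\emph{Algorithm~\ref{alg:greedy}.} At the start of each round every block has at most $\ell$ nodes. Hence there are $O(M/m)$ groups, each with at most $m/2$ nodes, and every set $\{i,j\}\cup S_i$ is observed on $C\log M$ fresh rows. A score is a Lipschitz function of a marginal law on at most $\ell+1$ spins. For large $C$, all empirical scores are therefore accurate to within $\tau$ with probability at least $3/4$.

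On this event, every added node has true score greater than $\tau$. By Lemma~\ref{lem:greedy}, at most $\ell-1$ nodes are added to $S_i$. A node is added in a round exactly when $S_i$ misses a neighbor of $i$, so $S_i$ contains all neighbors before the last round. For $j\in S_i$, the score $G_i(j\mid S_i\setminus\{j\})$ is then at least $4\tau$ if $j$ is a neighbor and zero otherwise. Thus the output is correct. Each round uses $O((M/m)^2\log M)$ rows and computes $O(M^2)$ scores in time $O(\log M)$ each.

\emph{Algorithm~\ref{alg:pairs}.} Use $C\log M$ rows for each rough estimate and $CM\log M$ rows for each precise estimate. With probability at least $3/4$, all estimates have their stated accuracy, so the true model $\theta$ always qualifies in step 1. In a given round, let $u=|E(\theta)\setminus A|$ before step 2, and let $v=|E(\theta)\triangle E(\theta')|$. The support of $\theta-\theta'$ has at most $dM$ pairs, of which at most $u+v$ lie outside $A$. Lemma~\ref{lem:curv} and Cauchy--Schwarz give
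\[
c_0\lambda\sqrt v\le c_0\|\theta-\theta'\|_2\le2\epsilon_1\sqrt{dM}+2\epsilon_0\sqrt{u+v}=\frac{c_0\lambda}{3}\big(1+\sqrt{u+v}\big).
\]
Hence $7v\le2(1+u)$. Since $u$ and $v$ are integers, $v\le u/2$. The next value of $u$ is at most $v$, and initially $u\le dM/2$. So $v=0$ in the last round. A round adds at most $u+v$ pairs to $A$, so $|A|\le3dM/2$ throughout and the algorithm does not abort. The total cost is $O(M^2\log M)$, which is the stated rate when $m<2\ell$.

\emph{Lower bound.} Identify a matching $H$ with the model that has coupling $\lambda$ on its edges. Let $H$ have $L=\lfloor M/4\rfloor$ edges, and let $e$ range over the pairs of unmatched nodes. There are at least $M^2/16$ such pairs. Suppose that a transcript observes both ends of $e$ in $n_e$ rows. Its likelihood under $H+e$ is then at least $(1-\tanh\lambda)^{n_e}$ times its likelihood under $H$, even for an adaptive design. Since $\sum_en_e\le Nm^2/2$, at least half of the pairs have $n_e\le16Nm^2/M^2$.

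If $N\le c(M/m)^2\log M$ with $c$ small, the likelihood ratio is at least $M^{-1/2}$ for these pairs. For a procedure that succeeds with probability $3/4$, the average of $P_{H+e}(\hat E=H)$ over $e$ is then at least $\frac38M^{-1/2}$. Now average over $H$. Each matching with $L+1$ edges equals $H+e$ for $L+1$ different $H$, and the corresponding errors are disjoint events. The average error probability over these matchings is therefore at least $\frac38(L+1)M^{-1/2}$. This exceeds one for large $M$, a contradiction.
\done

\section{Construction of the Hard Models}

Fix an integer $q\ge2$, and put $r=4q^2$ and $k=6r$. Split $[k]$ into six groups $I_1,\dots,I_6$ of size $r$. Let $B=2^b$ be large. In Sections B and C, constants may depend on $q$ unless they are called absolute. The notation $\tilde O$ hides powers of $b$, and \emph{negligible} means $B^{-\omega(1)}$. For $J\in\{\pm1\}^b$ and $s\in\{\pm1\}^k$, write
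\[
\chi_a(J)=\prod_{l\in a}J_l\quad(a\subseteq[b]),\qquad s_T=\prod_{i\in T}s_i\quad(T\subseteq[k]).
\]
Steps 1--3 build a distribution on $\pm1$ variables that we call \emph{wires}. Step 4 turns it into an Ising model.

\subsection*{Step 1: A reliable circuit}

The circuit is a directed acyclic graph of \emph{modules}, each with at most two parents and at most two children. Every module has a \emph{value}, which is a monomial in $(J,s)$. There is one \emph{source} module for each of $J_1,\dots,J_b,s_1,\dots,s_k$. The value of any other module is the product of the values of its parents. We use the following modules.
\begin{itemize}
\item Binary trees of modules with one parent supply copies of the sources.
\item For each $i\in[k]$ and $a\subseteq[b]$, a chain of modules multiplies copies of $s_i$ and of $J_l$, $l\in a$. It ends in a childless \emph{leaf} with value $s_i\chi_a(J)$.
\item For each $j\le6$, a chain of \emph{central} modules multiplies copies of $s_i$, $i\in I_j$. It ends in a childless module with value $s_{I_j}$.
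\end{itemize}
There are $O(bB)$ modules, of which $O(1)$ are central. The value of a non-central module involves at most one $s_i$, and no non-central module has a central parent.

Put $K=2b^2$, $\delta=1/100$ and $\eta=\delta/4$. Each module consists of layers of $K$ wires. The \emph{error} of a wire is its product with the value of its module, and the wire is \emph{wrong} if its error is $-1$.

A source has one layer. There is an absolute $h_0>0$ such that, for all large even $K$, some cubic graph on $K$ vertices has at least $h_0|U|$ edges leaving every set $U$ with $|U|\le K/2$ \cite{bollobas}. The wires of each source independently follow the Ising model with coupling $\beta_1>0$ on this graph. The value of the source is defined as their majority, with ties broken by the first wire. By symmetry it is uniform and independent of the errors. More than $\delta K$ wires are wrong with probability at most $2^Ke^{-2\beta_1h_0\delta K}$. We fix an absolute $\beta_1$ that makes this at most $e^{-K}$.

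Every other module has layers $0,\dots,K$. Wire $u$ of layer $0$ is the product of the wires $u$ in the last layers of the parents. Wire $u$ of a later layer is the majority of the wires $\pi_1(u),\pi_2(u),\pi_3(u)$ of the preceding layer, where each layer of each module has its own three permutations of $[K]$. Each of these wires is also multiplied by an independent \emph{noise} sign, which equals $-1$ with probability $\eta$. The errors obey the same recursion as the wires, so they are independent of $(J,s)$. For a source, the word noise refers to its errors.

We compare this circuit with an \emph{ideal circuit} driven by the same noise. In each non-source module, rerun layers $1,\dots,K$ starting from a layer $0$ with no wrong wires, and use the result as the last layer. Layers $0,\dots,K-1$ are computed by the original rules from the new last layers of the parents. In the ideal circuit, the errors in the last layer of a module depend only on that module's own noise.

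\begin{lemma}\label{lem:circuit}
The permutations can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] The two circuits agree on all wires except with negligible probability.
\item[(ii)] Each non-source module has a wire in its last layer, called its output, whose ideal error has mean at least $1/2$.
\item[(iii)] In the ideal circuit, given $(J,s)$, any $4q$ wires take each configuration with probability at least a positive constant.
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{lem:circuit}}
Choose the permutations independently and uniformly. The three inputs of a given majority gate are then independent uniform positions. If a fraction at most $3\delta$ of a layer is wrong, the expected wrong fraction in the next layer is at most $27\delta^2+\eta=0.52\delta$. Changing one noise sign, or transposing two entries of one permutation, changes the number of wrong wires by at most two. By Azuma's inequality, the wrong fraction in the next layer is at most $\delta$ except with probability $e^{-\Omega(K)}$. Similarly, if the last layers of the parents have wrong fraction at most $\delta$, then layer $0$ has wrong fraction at most $3\delta$ except with probability $e^{-\Omega(K)}$. So these bounds hold everywhere, in the original runs and the reruns, except with negligible probability.

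Suppose that the two runs of a module obey the bounds in some layer and differ there on a fraction $\phi$ of the wires. They can differ at a gate of the next layer only if one input differs and another input is wrong in at least one run. This has probability at most $3\phi\cdot2\cdot6\delta<\phi/2$. Hence the probability that the bounds hold and the last layers differ is at most $K2^{-K}$. If the last layers agree in all modules, then the two circuits agree.

Fix permutations for which the total probability of these failures is negligible. This gives (i). It also gives (ii), since each ideal last layer has expected wrong fraction at most $\delta+o(1)$.

For (iii), first consider source wires. In a configuration with at most $\delta K$ wrong wires, resetting $4q$ wires preserves the majority and changes the probability by a bounded factor. This proves the claim for the source wires among those chosen. Now condition on the sources and on the noise of all wires that were not chosen. In topological order, each remaining chosen wire can be given either value by its own noise sign. So each configuration of these wires has conditional probability at least $\eta^{4q}$.
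\done

\subsection*{Step 2: The root}

The \emph{root} has fourteen wires. For $j\le6$, the wire $x_j$ is the output of the last module of the $j$th central chain, multiplied by a new noise sign. In the ideal circuit, $x_j=s_{I_j}e_j$, where the $e_j$ are independent and have means $\rho_j\ge1/3$. They are also independent of $(J,s)$ and of all non-central noise. Put $z=x_1\cdots x_6$, $\rho=\rho_1\cdots\rho_6$ and $\tau_0=3^{-6}/2$.

The other eight wires are $w_p$ and $w'_p$, indexed by the group $\mathcal P=\{p\in\{\pm1\}^3:p_1p_2p_3=1\}$ under coordinatewise multiplication. For now they are independent and uniform. Write $P^{\mathrm{circ}}$ and $P^{\id}$ for the laws of all wires, including the root, in the original and ideal circuits. With $\bar w=\sum_pw_p$ and $\bar w'=\sum_pw'_p$, define for $\zeta=\pm1$
\[
\Psi_\zeta=\exp\Big(\sum_pw_p\langle p,(x_1,x_2,x_3)\rangle+\sum_pw'_p\langle p,(x_4,x_5,x_6)\rangle-\zeta\kappa\,\bar w\bar w'\Big).
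\]
We call $(x_1,x_2,x_3,w)$ and $(x_4,x_5,x_6,w')$ the two \emph{halves} of the root.

\begin{lemma}\label{lem:root}
There are absolute constants $\kappa>0$ and $f\in(-1,1)$ with the following properties.
\begin{enumerate}
\item[(i)] For each $j$, flipping $x_j$ and applying a suitable signed permutation to the four $w$-wires in the same half exchanges $\Psi_+$ and $\Psi_-$.
\item[(ii)] $\sum_{w,w'}\Psi_\zeta$ is proportional to $1+\zeta fz$.
\item[(iii)] Under the law on the root wires proportional to $(1+\zeta\tau_0z)\Psi_\zeta$, we have $\E\,w_pw'_{p'}=0$ for all $p,p'$.
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{lem:root}}
For $v\in\mathcal P$, multiply $(x_1,x_2,x_3)$ by $v$ and replace $w_p$ by $w_{pv}$. This preserves $\Psi_\zeta$ and $z$. Negating all wires in the first half exchanges $\Psi_+$ and $\Psi_-$. The second half has the same symmetries. Composing the two maps, with $v$ positive only in the position of $x_j$, gives (i).

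The first kind of symmetry shows that $\sum_{w,w'}\Psi_+$ depends only on $x_1x_2x_3$ and $x_4x_5x_6$. It is unchanged when both halves are negated, so it is a positive function of $z$. With (i), this gives (ii).

The same symmetries show that $\E\,w_pw'_{p'}=\E\,\bar w\bar w'/16$, and that it suffices to prove (iii) for $\zeta=1$. The four numbers $\langle p,(x_1,x_2,x_3)\rangle$ are $x_1x_2x_3$ times $3,-1,-1,-1$ in some order. So at $\kappa=0$ the law of $x$ is proportional to $1+\tau_0z$, and
\[
\E\,\bar w\bar w'=\tau_0(\tanh3-3\tanh1)^2>0 .
\]
As $\kappa\to\infty$, this mean tends to $-16$. Choose $\kappa$ at which it vanishes.
\done

\subsection*{Step 3: The table}

A \emph{table} is an array of signs $\sigma=(\sigma_{iJ})$, with rows $i\in[k]$ and columns $J\in\{\pm1\}^b$. Under the prior $\Pi_\zeta$, the columns are independent and uniform subject to $\prod_i\sigma_{iJ}=\zeta$. Define
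\[
\hat\sigma(T,a)=\frac1B\sum_J\chi_a(J)\prod_{i\in T}\sigma_{iJ},\qquad\hat\sigma_{ia}=\hat\sigma(\{i\},a).
\]
Call $\sigma$ \emph{flat} if $|\hat\sigma(T,a)|\le b/\sqrt B$ for all $a$ and all $T\ne\emptyset,[k]$. Any $k-1$ entries of a column are independent and uniform. By Hoeffding's inequality, $\sigma$ is therefore flat except with negligible probability.

Let $y_{ia}$ be the output of the leaf $(i,a)$, and let $\rho_{ia}\ge1/2$ be the mean of its ideal error. Choose $\gamma>0$ with $\rho\tanh^k\gamma=\tau_0$. Then $\tanh^k\gamma\le1/2$, so $\gamma=O(1)$. Let $g_{ia}$ be the number $\tanh(\gamma\hat\sigma_{ia})/\rho_{ia}$ clipped to $[-1/4,1/4]$. For flat $\sigma$ and large $B$, no clipping occurs. With $\Phi_\sigma=\prod_{i,a}(1+g_{ia}y_{ia})$, define
\[
P_{\zeta,\sigma}\propto P^{\mathrm{circ}}\,\Psi_\zeta\Phi_\sigma,\qquad
P^{\id}_{\zeta,\sigma}\propto P^{\id}\,\Psi_\zeta\Phi_\sigma,\qquad
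P^*_\zeta\propto P^{\id}\,\Psi_\zeta\,(1+\zeta s_{[k]}\tanh^k\gamma).
\]
The first law is the hard model. The other two are used only in the analysis.

We need one more law, $Q_\sigma$, on the wires of the non-central modules. It is defined for \emph{every} table, whatever the products of its columns. Draw $J$ uniformly. Independently draw $\xi\in\{\pm1\}^k$ with probability proportional to
\begin{equation}\label{eq:xi}
(1+f\rho\,\xi_{[k]})\prod_i(1+\xi_i\tanh\gamma),
\end{equation}
and set $s_i=\xi_i\sigma_{iJ}$. Given $(J,s)$, run the ideal circuit, reweighting the noise of each leaf $(i,a)$ by
\[
\Lambda_{ia}=\frac{1+g_{ia}y_{ia}}{1+g_{ia}\rho_{ia}s_i\chi_a(J)}\in[3/5,5/3].
\]
Given $(J,s)$, this weight depends only on the noise of that leaf and has mean one. Leaves have no children, so it has no effect on wires outside that leaf.

\begin{lemma}\label{lem:table}
With $\Pi_\zeta$-probability $1-o(1)$, the table $\sigma$ has the following properties.
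\begin{enumerate}
\item[(i)] $\TV(P_{\zeta,\sigma},P^{\id}_{\zeta,\sigma})\le B^{-5}$.
\item[(ii)] Under $P^{\id}_{\zeta,\sigma}$, the wires of the non-central modules have law $Q_\sigma$.
\item[(iii)] The laws of any $4q$ wires under $P_{\zeta,\sigma}$ and $P^*_\zeta$ are within $O(b/\sqrt B)$ in total variation.
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{lem:table}}
Let $\sigma$ be flat. Fourier inversion gives $\sum_a\hat\sigma_{ia}\chi_a(J)=\sigma_{iJ}$, and hence
\[
\prod_a\big(1+g_{ia}\rho_{ia}s_i\chi_a(J)\big)=\frac{\exp(\gamma s_i\sigma_{iJ})}{\prod_a\cosh(\gamma\hat\sigma_{ia})}.
\]
The denominator lies in $[1,e^{\gamma^2/2}]$, because $\sum_a\hat\sigma_{ia}^2=1$. Therefore
\begin{equation}\label{eq:factor}
\Phi_\sigma=C_\sigma\,D(J,s)\prod_{i,a}\Lambda_{ia},\qquad D(J,s)=\prod_i(1+s_i\sigma_{iJ}\tanh\gamma),
\end{equation}
where $C_\sigma$ lies between two positive constants. In particular, the normalizing constant of $P^{\id}_{\zeta,\sigma}$ is bounded below.

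(i) For flat $\sigma$ we have $g_{ia}=\gamma\hat\sigma_{ia}/\rho_{ia}+O(b^3B^{-3/2})$. So for any fixed configuration of the wires,
\[
\Phi_\sigma\le\exp\Big(O(1)+\gamma\sum_iZ_i\Big),\qquad Z_i=\sum_a\hat\sigma_{ia}y_{ia}/\rho_{ia}.
\]
Each $Z_i$ is a linear form in the independent uniform signs of row $i$. By Parseval's identity, its squared coefficients sum to $B^{-1}\sum_a\rho_{ia}^{-2}\le4$. H\"older's inequality gives $\E_\sigma\exp(\gamma\sum_iZ_i)\le e^{2k^2\gamma^2}$. Thus $\E_\sigma[\mathbf 1_{\mathrm{flat}}\Phi_\sigma]=O(1)$, uniformly over configurations. By Lemma~\ref{lem:circuit}(i),
\[
\E_\sigma\big[\mathbf 1_{\mathrm{flat}}\,\|(P^{\mathrm{circ}}-P^{\id})\Psi_\zeta\Phi_\sigma\|_1\big]
\]
is negligible. Dividing by the normalizing constant and applying Markov's inequality proves (i).

(ii) Use \eqref{eq:factor}, and sum over $w$, $w'$ and the noise of the central modules and the root. By Lemma~\ref{lem:root}(ii), this replaces $\Psi_\zeta$ by a multiple of $1+\zeta f\rho s_{[k]}$. Put $\xi_i=s_i\sigma_{iJ}$, so that $\zeta s_{[k]}=\xi_{[k]}$. The remaining weight is \eqref{eq:xi} times $\prod\Lambda_{ia}$, which defines $Q_\sigma$.

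(iii) Let $\psi$ be a function of $4q$ wires with $|\psi|\le1$, and consider $\E^{\id}[\psi\Psi_\zeta D\prod\Lambda_{ia}]$. The factors $\Lambda_{ia}$ of leaves containing none of these wires integrate to one. There are at most $4q$ others, and each is $1+O(b/\sqrt B)$. Next, $\E^{\id}[\psi\Psi_\zeta\mid J,s]$ is a bounded function of at most $4q+6$ monomials in $(J,s)$. It therefore has $O(1)$ nonzero Fourier coefficients, all bounded. We also have
\[
D=\sum_{T,a}(\tanh\gamma)^{|T|}\,\hat\sigma(T,a)\,s_T\chi_a(J).
\]
The terms with $T=\emptyset$ or $T=[k]$ sum to $1+\zeta s_{[k]}\tanh^k\gamma$, and all other coefficients are at most $b/\sqrt B$ in absolute value. Hence
\[
\E^{\id}\Big[\psi\Psi_\zeta D\prod\Lambda_{ia}\Big]=\E^{\id}\big[\psi\Psi_\zeta(1+\zeta s_{[k]}\tanh^k\gamma)\big]+O(b/\sqrt B).
\]
Divide by the same identity for $\psi=1$, and apply (i).
\done

\subsection*{Step 4: From wires to spins}

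\begin{lemma}\label{lem:aux}
Every positive function $\varphi$ on $\{\pm1\}^n$ with $\varphi(-u)=\varphi(u)$ is proportional to a finite product of functions $\cosh\langle v,u\rangle$.
\end{lemma}

\pf{Lemma~\ref{lem:aux}}
By the Fourier expansion of $\log\varphi$, it suffices to represent $\exp(\nu\chi_S(u))$ for real $\nu$ and nonempty $S$ of even size. Let $c_S(t)$ be the coefficient of $\chi_S$ in $\log\cosh(t\sum_{i\in S}u_i)$. As $t\to0$, we have $c_S(t)\sim t^{|S|}(\log\cosh)^{(|S|)}(0)$. This derivative is nonzero, because all odd Taylor coefficients of $\tanh$ are nonzero. Sum $\log\cosh(t\sum_{i\in S}p_iu_i)$ over the sign vectors $p$ with a prescribed product $\pm1$. The result is a constant plus $\pm2^{|S|-1}c_S(t)\chi_S(u)$. This represents all small $\nu$, and repetition gives the rest.
\done

Write each wire of a module as a product $uu'$ of two spins of its own. Write each root wire as the product of one spin of its own and a common spin $u_0$. These are the \emph{primary} spins. Let $W_p$ and $W'_p$ be the spins belonging to $w_p$ and $w'_p$. We express each factor of $P_{\zeta,\sigma}$ through pairwise couplings.
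\begin{itemize}
\item $P^{\mathrm{circ}}$ is a product of positive factors, one for each noisy gate and each edge of a source. Each involves at most four wires, comes from a fixed finite list, and is an even function of the primary spins. Apply Lemma~\ref{lem:aux}, and realize each $\cosh\langle v,u\rangle$ by an \emph{auxiliary} spin with couplings $v$.
\item The factor $1+g_{ia}y_{ia}$ is proportional to $e^{(1+h)y_{ia}}e^{-y_{ia}}$, where $h=\operatorname{artanh}g_{ia}$. The first part is a coupling in $[1/2,3/2]$ between the two spins of $y_{ia}$. The second is realized by Lemma~\ref{lem:aux}.
\item $\Psi_\zeta$ is already pairwise in the primary spins, since $u_0$ cancels. For $p=(1,1,1)$, replace the coupling $-\zeta\kappa$ between $W_p$ and $W'_p$ by $-(\zeta+1)\kappa$. Compensate with one auxiliary spin $o$, joined to both with a coupling $\kappa'$ such that $\cosh(2\kappa')=e^{2\kappa}$.
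\end{itemize}
The result is an Ising model on $O(Bb^5)$ spins in which the wires have law $P_{\zeta,\sigma}$. Each wire lies in an absolutely bounded number of factors. Each nonzero coupling lies in $[1/2,3/2]$ or in a fixed finite list. Hence the model satisfies Assumptions~\ref{a2} and~\ref{a3} with absolute constants $d_0,\lambda_0,\beta_0$, which do not depend on $q$. Moreover,
\begin{equation}\label{eq:edge}
W_{(1,1,1)}W'_{(1,1,1)}\text{ is an edge if and only if }\zeta=1 .
\end{equation}

The law of the spins given the wires does not depend on $\zeta$ or $\sigma$. The spin $u_0$ and the first spins of the module wires are independent and uniform, and they determine the other primary spins. The auxiliary spins are then independent, with means $\tanh\langle v,u\rangle$. We use this same rule to generate spins under $P^{\id}_{\zeta,\sigma}$, $P^*_\zeta$ and $Q_\sigma$.

The \emph{underlying wires} of a spin are its own wire if it is primary, and the wires of its factor if it is auxiliary. The spin $u_0$ has none. A \emph{cell} is a module or the root. The \emph{footprint} of a spin is the set of cells containing its underlying wires, and the footprint of $u_0$ is the root. Two distinct spins are \emph{linked} if their footprints meet. Each spin is linked to $\tilde O(1)$ others. The following two facts hold under any law on the wires.
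\begin{enumerate}
\item[(F1)] Given the wires, the law of any $q$ spins depends only on their at most $4q$ underlying wires.
\item[(F2)] Split a set $A$ of spins into connected components under linking. Negating any one component preserves the law of $X_A$. In particular, components of size one are fair coins independent of the rest, and $\E\prod_{v\in A}X_v=0$ unless all components have even size.
\end{enumerate}
Fact (F1) follows from the generating rule. For (F2), negate all primary spins in the cells that occur in the footprints of the component. This changes no wire. It negates the primary spins of the component and the conditional means of its auxiliary spins, and it does not affect the other components.

\section{Theoretical Analysis of the Hard Models}

Call a spin \emph{central} if its footprint contains the root or a central module. Call it \emph{near-central} if it is central or linked to a central spin. There are $\tilde O(1)$ near-central spins. In a set $F$ of spins, a spin is \emph{active} if it is linked to another spin of $F$. Call $F$ \emph{typical} if it has at most $q$ active spins and at most three near-central spins.

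We first show that a typical set cannot see the edge \eqref{eq:edge} under the reference laws.

\begin{lemma}\label{lem:sym}
If $F$ is typical, then $X_F$ has the same law under $P^*_+$ and $P^*_-$.
\end{lemma}

\pf{Lemma~\ref{lem:sym}}
Subsets of typical sets are typical, so it suffices to compare $\E\prod_{v\in A}X_v$ for typical $A$. The mean of $o$ given all other spins is a fixed multiple of the sum of its two neighbors, which have the same footprint as $o$. So we may assume that $o\notin A$. By (F2), we may also assume that all components of $A$ have even size, and then $|A|\le q$. The values of the non-central modules containing underlying wires of $A$ involve at most $4q<r$ of the $s_i$. Each group $I_j$ thus contains a \emph{free} index $i_j$ that occurs in none of these values.

\emph{Case 1: $A$ contains some $W_p$ and some $W'_{p'}$.} These two spins are linked. If their component had four or more spins, it would contain a third spin linked to them and a fourth linked to one of these three. The third would be central and the fourth near-central, which typicality forbids. So the component is $\{W_p,W'_{p'}\}$. No other component contains a central spin, since it would then contribute two more near-central spins.

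By (F1), the expectation equals $\E[w_pw'_{p'}\psi]$, where $\psi$ is a function of underlying wires in non-central modules. Because of the free indices, these wires are independent under $P^{\id}$ of the collection $((s_{I_j},e_j)_{j\le6},w,w')$. The weight defining $P^*_\zeta$ is a function of this collection, so the independence also holds under $P^*_\zeta$. Since $\rho\tanh^k\gamma=\tau_0$, the root wires have law proportional to $(1+\zeta\tau_0z)\Psi_\zeta$. By Lemma~\ref{lem:root}(iii), the expectation is zero for both values of $\zeta$.

\emph{Case 2: $A$ contains $W$-spins from at most one half.} Say that a spin \emph{touches} $j$ if one of its underlying wires is $x_j$ or lies in the $j$th central chain. Only central spins touch an index. Each touches at most one, and the $W$-spins touch none. If $A$ has no $W$-spin, at most three of the six indices are touched. If it has one, at most two are touched. In either case, some half contributes no $W$-spin to $A$ and has an untouched index $j$.

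Flip $s_{i_j}$, keep all noise fixed, and apply the signed permutation of Lemma~\ref{lem:root}(i) in that half. This map preserves $P^{\id}$, negates $s_{[k]}$ and $x_j$, and exchanges $\Psi_+$ and $\Psi_-$. It therefore carries $P^*_+$ to $P^*_-$. It fixes all underlying wires of $A$, so (F1) completes the proof.
\done

We next show that the rest of the model reveals the column products slowly.

\begin{lemma}\label{lem:hybrid}
Fix sets $V_1,\dots,V_n$, each consisting of at most $4q$ wires of non-central modules. Let $\mathcal Q_\zeta$ be the following law: draw $\sigma\sim\Pi_\zeta$, and then observe each $V_t$ in an independent sample from $Q_\sigma$. There is a constant $C_1$ such that, if $C_1n\le B^2/2$, then
\[
\TV(\mathcal Q_+,\mathcal Q_-)\le2B\,(C_1n/B^2)^{k/(8q)} .
\]
\end{lemma}

\pf{Lemma~\ref{lem:hybrid}}
Let $T_t\subseteq[k]$ be the set of indices $i$ for which $s_i$ occurs in the value of a module meeting $V_t$. Then $|T_t|\le4q$. The law $Q_{\sigma,t}$ of $V_t$ is an average over the $B$ values of $J$. The term for $J$ depends on $\sigma$ only through $(\sigma_{iJ})_{i\in T_t}$ and through the numbers $g_{ia}$ of the leaves meeting $V_t$. These leaves have $i\in T_t$, so $Q_{\sigma,t}$ depends only on the rows $T_t$ of the table.

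Changing one column of $\sigma$ changes each $g_{ia}$ by $O(1/B)$. Apart from this, it affects only one of the $B$ terms. All probabilities are bounded below, by Lemma~\ref{lem:circuit}(iii) and the bounds on $\Lambda_{ia}$. So such a change multiplies each probability under $Q_{\sigma,t}$ by $1+O(1/B)$.

We pass from $\Pi_+$ to $\Pi_-$ by switching the law of one column at a time. Consider one of these $B$ steps. Fix all other columns, and call the varying column $v\in\{\pm1\}^k$. Let $\bar Q_t$ be the average of $Q_{\sigma,t}$ over uniform $v$, and write $Q_{\sigma,t}=(1+\Gamma_t)\bar Q_t$. The function $\Gamma_t$ depends only on the $t$th observation and on the coordinates $T_t$ of $v$. For each $v$, it has mean zero under $\bar Q_t$ and satisfies $\Gamma_t^2\le C_1/B^2$.

With respect to $\bar Q=\bigotimes_t\bar Q_t$, the two mixtures have densities $\E_v[(1\pm v_{[k]})\prod_t(1+\Gamma_t)]$, where $v$ is uniform and $v_{[k]}=\prod_iv_i$. Their total variation distance is the $L^1(\bar Q)$ norm of
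\[
\sum_{S\subseteq[n]}\E_v\Big[v_{[k]}\prod_{t\in S}\Gamma_t\Big].
\]
A term vanishes unless the sets $T_t$, $t\in S$, cover $[k]$. This requires $|S|\ge k/(4q)$. Distinct terms are orthogonal in $L^2(\bar Q)$, since the term for $S$ depends only on the observations in $S$ and has mean zero in each of them. The squared distance is therefore at most
\[
\sum_{j\ge k/(4q)}\binom nj\Big(\frac{C_1}{B^2}\Big)^j\le2\Big(\frac{C_1n}{B^2}\Big)^{k/(4q)} .
\]
Take square roots, average over the other columns, and sum over the $B$ steps.
\done

\pf{Theorem~\ref{thm:non}(b)}
We may assume $\varepsilon<1/10$, and it suffices to prove the bound with $3\varepsilon$ in place of $\varepsilon$. Put $\alpha=m/M$ and $q=\lceil10/\varepsilon\rceil$. Let $B$ be the largest power of two not exceeding $R^{1-\varepsilon}$. Since $R\le\alpha^{-2}\le R^2$, for large $R$ we have
\[
B^{1+\varepsilon}\le\alpha^{-2}\le B^3 .
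\]
Consider a non-adaptive design with $N\le\alpha^{-2}B^{1-\varepsilon}$. In particular, $N\le B^4$.

Draw $\zeta$ uniformly and $\sigma\sim\Pi_\zeta$. The model of Section B has $O(Bb^5)\le M$ spins. Place them in $[M]$ by a uniformly random injection, and leave the other nodes isolated. The resulting model belongs to $\I_M$. Any $j$ given spins all fall in $F_t$ with probability at most $\alpha^j$.

\emph{Counting the observations.} Let $N_1$ be the number of sets $F_t$ that have an active spin, and let $N_2$ be the number that have an active central spin. There are $\tilde O(B)$ linked pairs, of which $\tilde O(1)$ contain a central spin. Hence
\[
\E N_1=\tilde O(NB\alpha^2)=\tilde O(B^{2-\varepsilon}),\qquad\E N_2=\tilde O(N\alpha^2)=\tilde O(B^{1-\varepsilon}).
\]
The expected number of sets with four or more near-central spins is $\tilde O(N\alpha^4)=\tilde O(B^{-2\varepsilon})$.

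A set with more than $q$ active spins has a subset of size $j\in\{q+1,q+2\}$ in which every spin is active. To find it, add active spins one at a time, each with a linked partner if needed. Such a subset has at most $j/2$ components, so there are $\tilde O(B^{j/2})$ possible subsets. The expected number of sets $F_t$ containing one is $\tilde O(N(B\alpha^2)^{q/2})=\tilde O(B^{-1})$.

By Markov's inequality, with probability $1-o(1)$ all sets are typical, $N_1\le B^{2-\varepsilon/2}$ and $N_2\le B^{1-\varepsilon/2}$. Fix a design and a placement with these properties. They are independent of $(\zeta,\sigma)$, and we reveal them to the estimator. By (F2), we may discard the spins that are not active, as well as the isolated nodes.

\emph{Replacing the laws.} Let $\sigma$ have the properties in Lemma~\ref{lem:table}. For each of the $N_2$ observations with an active central spin, replace its law by its law under $P^*_\zeta$. In the Ising model, each configuration of at most $q$ spins has probability bounded below. By (F1) and Lemma~\ref{lem:table}(iii), the $\chi^2$ divergence of the new law from the old one is therefore $O(b^2/B)$. By Pinsker's inequality, these replacements change the joint law by $O(b\sqrt{N_2/B})=o(1)$ in total variation.

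In every other observation, all underlying wires of active spins lie in non-central modules. Replace its law by its law under $Q_\sigma$. By Lemma~\ref{lem:table}(i) and (ii), this costs at most $NB^{-5}=o(1)$. The remaining tables have prior probability $o(1)$, so we may make the same replacements for all $\sigma$.

\emph{Comparing the two hypotheses.} By Lemma~\ref{lem:sym}, the observations of the first kind now have a law that depends on neither $\zeta$ nor $\sigma$, and they are independent of the others. The others are generated by a fixed rule from at most $N_1$ sets of at most $4q$ wires. By Lemma~\ref{lem:hybrid}, their laws under $\zeta=1$ and $\zeta=-1$ are within
\[
2B\,(C_1B^{-\varepsilon/2})^{3q}=o(1),
\]
where we used $k/(8q)=3q\ge30/\varepsilon$.

Thus the laws of the actual data under the two values of $\zeta$ are within $o(1)$ in total variation. By \eqref{eq:edge}, the graph determines $\zeta$, so every estimator fails with probability at least $1/2-o(1)$. Therefore $\Nna(M,m)>\alpha^{-2}B^{1-\varepsilon}\ge\alpha^{-2}R^{1-3\varepsilon}$ for large $R$. When $m\le\sqrt M$ we have $R=M$, and part (a) gives the matching upper bound.
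\done

\pf{Theorem~\ref{thm:corr}}
The lower bound is part of Lemma~\ref{lem:curv}. For the upper bound, take $q=2$ and take $B$ of order $M/\log^5M$, so that the model has at most $M$ spins. Pad it with isolated nodes. For each $\zeta$, choose a table $\sigma_\zeta$ with the properties in Lemma~\ref{lem:table}. The two resulting models have different graphs by \eqref{eq:edge}. By (F1) and Lemma~\ref{lem:table}(iii), the law of any two spins in the model $(\zeta,\sigma_\zeta)$ is within $O(b/\sqrt B)$ of their law under $P^*_\zeta$. Every pair of spins is typical, so the latter law does not depend on $\zeta$ by Lemma~\ref{lem:sym}. All correlations of the two models therefore agree to within $O(b/\sqrt B)=O(M^{-1/2}\log^{7/2}M)$.
\done

\end{document}
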